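# A Sharp Threshold for Local Estimators in Two-Community Blockmodels with an Unspecified Background and Weak Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a gene network most nodes may be irrelevant to the disease under study, and the links among them need not follow a blockmodel. We ask how much signal such a background costs. The network has a large fixed expected degree. A fraction $\alpha$ of its nodes forms two balanced communities, and the other nodes attach to both at the average rate. Links within the background may have any distribution and may depend on the remaining links through $o(n\log n)$ bits of information. Let $\lambda$ be the signal-to-noise ratio, scaled so that the Kesten–Stigum threshold under a homogeneous background is $1$. We show that the threshold for local estimators becomes
$$\lambda_*(\alpha)=\frac{3-\alpha+\sqrt{(1-\alpha)(9-\alpha)}}{2},$$
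which lies between $1$ and $3$. Above it, with known parameters and any nonconstant logistic model for relevance, a polynomial-time algorithm finds labels correlated with the truth. A local estimator does so too, starting from arbitrarily poor initial labels. Below it, we construct a background under which, for sufficiently weak covariates, no local estimator amplifies the correlation of the initial labels by more than a constant factor.

## 1 Introduction

A sparse stochastic blockmodel with two balanced communities has a phase transition. Labels correlated with the truth can be found exactly when a signal-to-noise ratio exceeds the Kesten–Stigum threshold (Massoulié, 2014; Mossel, Neeman and Sly, 2015, 2018). This result needs a model for every pair of nodes. In applications one is often willing to model only the nodes of interest. The rest of the network is a background with its own hubs, modules and dependence.

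Zhao, Pan and Du (2018) formalized this situation in a study of autism genes. A logistic regression on nodal covariates determines which nodes are relevant. Pairs containing a relevant node follow a blockmodel, and the link probabilities within the background are left unspecified. They fit the model with a robust version of the pseudo-likelihood of Amini et al. (2013). Their consistency theorem concerns a homogeneous background, diverging degree and given initial labels. It leaves open how much signal is needed when the background is unspecified, and what is gained from covariates that say nothing about which community a node belongs to.

We address both questions for two balanced communities and large fixed degree, when the background shares $o(n\log n)$ bits of information with the other links. If a fraction $\alpha$ of the nodes is relevant, the Kesten–Stigum threshold is multiplied by $\lambda_*(\alpha)$ in the following sense. Above the new threshold, recovery is possible in polynomial time from known parameters and arbitrarily weak covariates. Below it, one such background defeats all local estimators when the covariates are weak. The factor is $1+\sqrt{2(1-\alpha)}+O(1-\alpha)$ for a small background and about $2.28$ when half of the nodes are background. It stays below $3$ however small the relevant fraction is.

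The covariates play an unusual role. After the network is trimmed, a constant share of the signal lies in a spectral subspace whose dimension is an arbitrarily small fraction of $n$. The background may fill this subspace with misleading directions. On such a subspace, however, the noise in the covariates averages out, and we can compute as if the relevant nodes were known. Section 3 develops this procedure. Section 4 constructs a background that hides the signal below $\lambda_*(\alpha)$, and Section 5 states the theorem.

Several lines of work treat robustness in blockmodels. Cai and Li (2015) allow a limited number of arbitrary outliers. Ding et al. (2023) reach the Kesten–Stigum threshold under node corruptions, and Hopkins et al. (2026) obtain nearly optimal accuracy under edge corruptions. In both results the corrupted fraction must be sufficiently small. Moitra, Perry and Wein (2016) show that a monotone adversary moves the threshold, without locating the new one. The closest models descend from Feige and Kilian (2001) and leave all links outside one community to an adversary. In terms of the analogous ratio $\lambda$, list recovery is possible there in polynomial time for $\lambda\gtrsim\alpha^{-1}\log(2/\alpha)$ (Charikar, Steinhardt and Valiant, 2017), and in exponential time for $\lambda\gtrsim\log(2/\alpha)$ (Steinhardt, Charikar and Valiant, 2018). Those papers use no covariates and allow a fully adaptive adversary, which we do not. In return we obtain a bounded threshold, its exact value for every $\alpha$, and a matching lower bound for local estimators. Sharp thresholds with side information were previously obtained in fully specified models, for example by Deshpande et al. (2018) and Saad and Nosratinia (2018).

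## 2 Methods

We observe a symmetric adjacency matrix $A$ on $n$ nodes, with zero diagonal, and independent identically distributed covariate vectors $x_1,\dots,x_n$. Node $i$ has a hidden label $\sigma_i\in\{1,-1,0\}$, where $0$ denotes the background. Put $y_i=|\sigma_i|$ and $S=\{i:y_i=1\}$. A pair of nodes is *specified* if it meets $S$. Write $A=A^1+A^0$, where $A^1$ holds the specified pairs. The data arise as follows.

**Step 1.** The indicators $y_i$ are independent, with
$$\operatorname{pr}(y_i=1\mid x_i)=p(x_i)=\frac{e^{x_i\beta}}{1+e^{x_i\beta}},\qquad \alpha=E\,p(x_i).$$

**Step 2.** Each node of $S$ independently receives the label $1$ or $-1$ with equal probability.

**Step 3.** Given the labels and covariates, the specified pairs are linked independently, with
$$\operatorname{pr}(A_{ij}=1\mid\sigma,x)=\frac{d+\kappa\sqrt d\,\sigma_i\sigma_j}{n}.$$

**Step 4.** The background graph $A^0$ is drawn from a conditional distribution given $(\sigma,A^1)$, independently of the covariates. We call the background *admissible* if the conditional mutual information satisfies
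$$I(A^0;A^1\mid\sigma)=o(n\log n).\tag{2.1}$$

The parameters $d$ and $\kappa\ne0$, and the logistic model, are fixed as $n\to\infty$. Step 3 is the sparse form of a design simulated by Zhao et al. (2018), with link probabilities $0.15$, $0.05$ and $0.1$.

Condition (2.1) allows arbitrary link probabilities within the background, including dense graphs and imitation communities. It also allows the background to be wired according to any node attributes with finitely many values, however these are computed from $A^1$. Since $A^1$ has entropy of order $n\log n$, it excludes only backgrounds that share a nonvanishing fraction of that entropy.

Define
$$\theta=\alpha\kappa,\qquad\lambda=\theta^2.$$
If the background pairs are linked independently with probability $d/n$, the network is an ordinary three-block model. Its Kesten–Stigum threshold is $\lambda=1$, above which efficient recovery is possible (Abbe and Sandon, 2018).

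We assess an estimate $\hat\sigma\in[-1,1]^n$ by its overlap
$$O_n(\hat\sigma)=\frac1n\Big|\sum_i\sigma_i\hat\sigma_i\Big|.$$
If $O_n(\hat\sigma)\ge c$, randomized rounding labels at least a fraction $1/2+c/(2\alpha)-o(1)$ of $S$ correctly, up to exchanging the communities.

Iterative methods start from initial labels. Following Mossel and Xu (2016), we model these as variables $e_i\in\{1,-1\}$ with $E(e_i\mid\sigma)=\varepsilon\sigma_i$. Given $\sigma$, they are independent of each other and of the data. A *local rule* computes $\hat\sigma_i$ by a fixed measurable function of the rooted neighborhood of $i$ of some fixed radius, including the covariates and initial labels in it. A *local estimator* applies one rule from a finite list. The list does not depend on $n$, but the rule may be selected using all the data. Examples are belief propagation and pseudo-likelihood updates, run for any fixed number of rounds with fitted parameters rounded to a finite grid.

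## 3 Estimating Procedures

In this section $\lambda>\lambda_*(\alpha)$, $\operatorname{var}p(x_i)>0$, and the model parameters are known. Since $\lambda_*(\alpha)$ is the larger root of $(1+\lambda)(\alpha+\lambda)=4\lambda$, we can define $\xi>0$ by
$$s_*=\left\{\frac{(1+\lambda)(\alpha+\lambda)}{\lambda}\right\}^{1/2}=2+5\xi.\tag{3.1}$$
The number $s_*$ is the outlying singular value of a spiked $\alpha n\times n$ matrix (Benaych-Georges and Nadakuditi, 2012). We compare it with $2$, the scaled spectral radius of a tree of large degree.

The first procedure makes the network tree-like while keeping most specified links. It has a small parameter $\eta\le\min(\xi/5,1/10)$ and a large integer parameter $g$. Put $\Delta=(1+2\eta)d$.

**Algorithm 1:** (Trimming the network)

- Let $\mathcal C$ be the set of nodes of degree at most $(1+\eta)d$.
- Let $\mathcal H$ be the set of nodes with more than $\Delta$ neighbors in $\mathcal C$. If $|\mathcal H|>\eta n$, remove from $\mathcal C$ every node with more than $(1+\eta)d|\mathcal H|/n$ neighbors in $\mathcal H$, and repeat this step. Otherwise let $\mathcal J$ be the complement of $\mathcal H$.
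- Let $G'$ consist of the edges with one end in $\mathcal C$ and the other in $\mathcal J$. Delete all edges that lie on a cycle of $G'$ of length at most $g$, and call the result $G''$.
- Return $Z_{ij}=d^{-1/2}1(i\in\mathcal C,\ ij\in G'')$ and $N=ZZ^T$.

Here $\mathcal C\subset\mathcal J$ and $G'$ has maximum degree at most $\Delta$, so $\|N\|\le4d$.

Fix two continuous functions $f,\psi:[0,4d]\to[0,1]$. The function $f$ vanishes below $(2+\xi)^2$ and equals $1$ above $(2+2\xi)^2$. The function $\psi$ equals $1$ on $[(2+3\xi)^2,(3+|\kappa|)^2]$ and vanishes outside $[(2+2\xi)^2,(4+|\kappa|)^2]$.

Let $P=\operatorname{diag}(y)$. The matrix $\psi(PNP)$ would reveal the communities, but $y$ is unknown. We substitute
$$\hat y_i=\alpha+\frac{\alpha(1-\alpha)\{p(x_i)-\alpha\}}{\operatorname{var}p(x_i)}.$$
Given $(\sigma,A)$, these variables are bounded and independent, and Bayes' formula gives $E(\hat y_i\mid\sigma,A)=y_i$. They can be very noisy, and multiplication by $f(N)$ removes the noise.

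**Algorithm 2:** (Selecting the signal with covariates)

- Choose polynomials $\tilde\psi$ and $\tilde f$ that approximate $\psi$ and $f$ on $[0,4d]$, and put $\tilde F=\tilde f(N)$.
- Expand each entry of $\tilde\psi(PNP)$ as a polynomial in $y$. Make it multilinear using $y_i^2=y_i$, and substitute $\hat y$ for $y$. Call the result $\hat\Psi$.
- Find $z,z'\in\{1,-1\}^n$ that maximize $z^T\tilde F\hat\Psi\tilde Fz'$ to within an absolute constant factor. Alon and Naor (2006) give a deterministic polynomial-time algorithm that does this for any real matrix.
- Return $\hat\Psi\tilde Fz$, divided by a constant that places it in $[-1,1]^n$.

The tuning constants do not depend on $n$ and are specified in Appendix C. Guédon and Vershynin (2016) introduced this matrix norm to the analysis of sparse blockmodels.

For a local version, replace the third step by
$$z=\operatorname{sign}\{\tilde f_\varepsilon(N)\hat\Psi e\},\tag{3.2}$$
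where $\tilde f_\varepsilon$ is a finer polynomial approximation of $f$.

## 4 An Unfavorable Background

We next construct the background for the lower bound. Each node summarizes the labels near it in a finite message, and background nodes are then linked according to their messages. Two devices are combined. A kernel $K$ biases the messages of neighboring background nodes. A stratified assignment reduces the variability among the neighbors of each background node. Bandeira et al. (2021) used balanced neighbor counts in a related way to hide a planted partition from the spectrum.

Fix an integer $R$. A *word* is a string $w$ of zeros and ones, of length at most $R$, that ends in $1$ and has no two consecutive zeros. Write $w_0$ for its first letter and $w'$ for the remainder. Put $\pi_1=\alpha$ and $\pi_0=1-\alpha$.

We use a quantizer with parameters $L$ and $\tau\in(0,1)$. Divide the line into $L$ intervals of equal standard normal probability. Let $\rho_L^2$ be the variance of their conditional means, so that $\rho_L<1$ and $\rho_L\to1$ as $L\to\infty$. Given $z$, the quantizer adds $N(0,\tau^2)$ noise to $\sqrt{1-\tau^2}\,z$, finds the interval containing the result, and returns its conditional mean divided by $\rho_L$. For standard normal $z$, the output $m$ is uniform on a symmetric set $\Omega$, has variance one, and satisfies
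$$E(z\mid m)=\rho m,\qquad\rho=\sqrt{1-\tau^2}\,\rho_L.\tag{4.1}$$

A *message* $m$ consists of a label $\sigma(m)$ and a coordinate $m_w\in\Omega$ for each word of length at least two with $w_0=|\sigma(m)|$. For the one-letter word set $m_1=\sigma(m)$. Let $\nu$ be the law under which the label has its distribution from Section 2 and the other coordinates are independent and uniform. Let $\nu_0$ be $\nu$ conditioned on the label $0$. The functions
$$\phi_w(m)=\pi_{w_0}^{-1/2}\,m_w\,1\{|\sigma(m)|=w_0\}$$
are centered and orthonormal in $L^2(\nu)$. Finally, fix a symmetric kernel
$$K(a,b)=\sum_{v_0=w_0=0}K_{vw}\phi_v(a)\phi_w(b),$$
and put $K_*=1+\max|K|$.

**Algorithm 3:** (Generating the background)

- *Half-edges.* Give each background node an independent Poisson number of half-edges with mean $(1-\alpha)d$. The specified edges and the half-edges at a node are its *ports*.
- *Messages.* Node $i$ sends a message with label $\sigma_i$ through each port, using fresh randomness. Coordinates are generated in order of word length. Coordinate $w$ is the quantization of
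$$z_w=d^{-1/2}\sum_k\phi_{w'}(m_{k\to i})-\kappa\sqrt\alpha\,\sigma_i\,1(w=11),\tag{4.2}$$
where the sum runs over the specified edges at the other ports. It is then corrected as described below.
- *Requests.* At a background node with $M$ half-edges, let $M'$ be the largest multiple of the number of possible background messages that is at most $\rho_LM$. Form $M'$ requests containing each background message equally often, and $M-M'$ independent requests from $\nu_0$. Assign them to the half-edges in random order. Independently, with probability $K_*/\sqrt d$, replace the request at a half-edge that sends $a$ by a draw from $\nu_0(b)\{1+K(a,b)/K_*\}$.
- *Pairing.* Match the half-edges that send $a$ and request $b$ uniformly at random with those that send $b$ and request $a$. Discard unmatched half-edges, loops and repeated edges.

The correction prevents degrees from revealing anything about messages. The specified graph converges locally to a Poisson branching tree, and we compute distributions on this tree. Consider a port of a node that has $D$ other ports, and suppose that the coordinates of length less than $r$ are exactly uniform given $(\sigma_i,D)$. Let $\mu$ be the conditional law of the block of coordinates of length $r$, given $\sigma_i$, $D$ and the shorter coordinates. Let $\upsilon$ be the uniform law on this block. Take the least $t=t(\sigma_i,D,r)\in[0,1]$ such that $(1-t)\mu\le\upsilon$ for all values of the shorter coordinates. With probability $t$, redraw the block from $\{\upsilon-(1-t)\mu\}/t$. By induction on $r$,
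$$\text{on the tree, a message has law }\nu(\cdot\mid\sigma_i)\text{ given }(\sigma_i,D).\tag{4.3}$$

## 5 Asymptotic Properties

The procedure of Section 3 and the background of Section 4 meet at the same value of $\lambda$.

**Theorem 5.1 (Main result).** *Fix $\alpha\in(0,1)$ and $\kappa\neq0$, and let $\lambda=\alpha^2\kappa^2$. There is $d_0=d_0(\alpha,\kappa)$ such that the following hold in the model of Section 2 for every fixed $d\ge d_0$.*

*(a) Suppose that $\lambda>\lambda_*(\alpha)$ and $\operatorname{var}p(x_i)>0$. There is $c>0$, depending only on the model parameters, such that Algorithm 2, suitably tuned, runs in polynomial time and satisfies*
$$\operatorname{pr}\{O_n(\hat\sigma)\ge c\}\to1\quad\text{as }n\to\infty$$
*under every admissible background. It uses no initial labels. For every $\varepsilon\in(0,1]$, there is also a local estimator with this guarantee and the same $c$.*

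*(b) Suppose that $\lambda<\lambda_*(\alpha)$. There are a background with $I(A^0;A^1\mid\sigma)=O(n)$ and constants $\delta_0,C>0$, depending only on $(\alpha,\kappa,d)$, with the following property. If $|p(x_i)-\alpha|\le\delta_0$ almost surely, then for every $\varepsilon\in(0,1]$, every local estimator of any radius satisfies*
$$\operatorname{pr}\{O_n(\hat\sigma)\le C\varepsilon\}\to1\quad\text{as }n\to\infty.$$

A bounded nonconstant covariate with a small nonzero slope meets the covariate conditions of both parts. Thus, for weak covariates, the overlap that local estimators can guarantee stays positive as $\varepsilon\to0$ above $\lambda_*(\alpha)$ and vanishes below it.

Part (a) rests on the following description of the trimmed network.

**Lemma 5.1.** *Let $\lambda>\lambda_*(\alpha)$. For small enough $\eta$ and all large enough $d$, both depending only on $(\alpha,\kappa)$, there is $c_1>0$ with the following property. For every $\delta>0$, every sufficiently large fixed $g$ and every admissible background, with probability tending to one:*

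*(i) $F=f(N)$ has rank at most $\delta n$;*

*(ii) $\psi(PNP)=vv^T$ for a unit vector $v$;*

*(iii) $|v^T\sigma|\ge c_1\sqrt n$ and $\|Fv\|_1\ge c_1\sqrt n$.*

Part (b) rests on a contraction property of Algorithm 3. In a rooted tree, the *state* of an edge is the pair $s=(a,b)$, where $a$ is the message sent by the parent and $b$ is the message sent by the child. Let $\bar s$ be the state with all labels and coordinates negated.

**Lemma 5.2.** *Let $\lambda<\lambda_*(\alpha)$. One can choose $R,K,L,\tau$ so that, for all large $d$, the network produced by Algorithm 3 converges locally in probability to a branching tree with the following properties.*

*(i) Given the state of an edge, the subtree below it is independent of the rest. The law is invariant under $s\mapsto\bar s$.*

*(ii) The number $D$ of children of a node is Poisson with mean $d$, whatever the state of the edge above it. The same holds at the root, whatever its label.*

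*(iii) Let $\mathcal P_D$ be the transition matrix from the state above a node with $D$ children to the state of a uniformly chosen child edge. For some norm on functions of the state modulo constants, $E(D\|\mathcal P_D\|^2)<1$.*

Appendices A and B establish the lemmas, and Appendix C deduces the theorem.

## 6 Discussion

Under (2.1), leaving the background unspecified costs a factor of less than three in signal-to-noise ratio, provided that some covariate carries information about relevance. In part (a), the strength of the covariate affects the guaranteed overlap but not the range of $\lambda$ or $d$. The threshold has a simple interpretation. The background cannot alter the rows of the relevant nodes, whose outlying singular value is $s_*$. It can hide the signal from local estimators when $s_*$ is below $2$, the edge of the spectrum of the whole network. This is a probabilistic counterpart of norm-preserving matrix completion (Parrott, 1978).

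The result has limits. Part (b) concerns local estimators. It is not an information-theoretic bound, and it does not cover all polynomial-time methods. We do not treat small degree, the critical value, more than two communities, or the exact threshold for strong covariates. The tuning constants are large and the guaranteed overlap is small, so Algorithm 2 is not proposed for routine data analysis. Condition (2.1) is used only to show that few specified edges lie on short cycles of $G'$. We do not determine the threshold for a fully adaptive background, which can create such cycles.

## Appendix A. Proof of Lemma 5.1

Throughout, $d$ is large in terms of $(\alpha,\kappa,\eta)$, and claims about the graph hold with probability tending to one.

### A.1 The specified graph

Let $G^1$ be the graph of specified edges, and let $E_0$ be the set of nodes whose degree in $G^1$ exceeds $(1+\eta)d$. Put $H=\{A^1-E(A^1\mid\sigma)\}/\sqrt d$. We need four facts.

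- **(F1)** For all $U\subset S$ and all $V$, $\ \big|\sum_{i\in U,j\in V}A_{ij}-d|U||V|/n\big|\le C\sqrt d\,n$, where $C$ depends only on $\kappa$.
- **(F2)** $|E_0|\le e^{-\sqrt d}n$.
- **(F3)** Every set $U$ with $|U|\le e^{-d^{1/3}}n$ spans at most $(1+\eta)|U|$ edges of $G^1$.
- **(F4)** The restriction of $H$ to $E_0^c\times E_0^c$ has norm at most $2+3\eta$.

Fact (F1) follows from Bernstein's inequality and a union bound over $4^n$ pairs of sets. Fact (F2) follows from the Poisson tail bound and the law of large numbers for degrees. For (F3), the expected number of violating sets of size $k$ is at most $\{Cd^2(k/n)^\eta\}^k$. The expression in braces is at most $1/2$ in the stated range and tends to zero for fixed $k$, so the sum over $k$ tends to zero.

For (F4) we use two results of Benaych-Georges, Bordenave and Knowles (2020). Suppose a symmetric matrix has independent centered entries on and above the diagonal, with variances at most $1/n$ and absolute values at most $1/q$, where $2\le q\le n^{1/13}$. By their Theorem 2.5, its nonbacktracking matrix has spectral radius at least $1+t$ with probability at most $Cn^{3-cq\log(1+t)}$, for universal $C,c>0$. By their Lemma 4.1, a number $z$ with $z^2\ne H_{ij}^2$ for all $i,j$ is an eigenvalue of the nonbacktracking matrix of $H$ exactly when $M(z)-H(z)$ is singular, where
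$$H(z)_{ij}=\frac{zH_{ij}}{z^2-H_{ij}^2},\qquad M(z)=\operatorname{diag}\Big(1+\sum_k\frac{H_{ik}^2}{z^2-H_{ik}^2}\Big).$$

Apply the first result, given $\sigma$, to $H/(1+\eta/3)$ with $q=\sqrt d$ and $t=\eta/3$. Then $M(z)-H(z)$ is nonsingular for real $|z|\ge1+\eta$. It tends to the identity as $|z|\to\infty$, so it is positive definite at $z=\pm(1+\eta)$. On $E_0^c$, the diagonal of $M(1+\eta)$ is at most $2$, and $H(1+\eta)-H/(1+\eta)$ has absolute row sums $O(d^{-1/2})$. This proves (F4).

### A.2 The effect of trimming

In a round with $|\mathcal H|>\eta n$, there are more than $\Delta|\mathcal H|$ adjacent pairs in $\mathcal C\times\mathcal H$. The retained nodes account for at most $(1+\eta)d|\mathcal H|$ of them. Each removed node accounts for at most $2d$, so at least $\eta^2n/2$ nodes are removed. There are therefore at most $2/\eta^2$ such rounds. By (F1), each removes at most $Cn/(\eta^2\sqrt d)$ nodes of $S$. Together with (F2), this gives
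$$|S\setminus\mathcal C|\le\eta n,\qquad|\mathcal J^c|\le\eta n.\tag{A.1}$$

Next, for any fixed $g$ and $\zeta>0$, fewer than $\zeta n$ specified edges are deleted from $G'$. To prove this, first suppose that $A^0$ and $A^1$ are independent given $\sigma$, and condition on $(\sigma,A^0)$. Fix $(\mathcal C,\mathcal J)$ in at most $4^n$ ways. This determines the background edges of $G'$.

Scan the deleted specified edges in increasing order of their smaller endpoint. Whenever an edge is on no cycle selected so far, select a cycle of $G'$ of length at most $g$ through it. Write the cycle as a walk that starts at the smaller endpoint and ends with that edge. If $\zeta n$ specified edges are deleted, we select at least $m=\lceil\zeta n/g\rceil$ cycles.

We count the possible sequences of the first $m$ cycles, weighted by the probability of their specified edges. The starting points are nondecreasing, which leaves at most $2^{n+m}$ choices. A step along a background edge or a previously used edge has at most $\Delta$ choices. A step along a new specified edge has at most $n$ choices, each of probability at most $2d/n$. The last step of each cycle uses a new specified edge and has no choice. Thus the probability is at most
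$$4^n2^{n+m}\{g(4d)^g/n\}^m\le e^{-c\,n\log n}$$
for some $c>0$ and all large $n$.

For a general background, the relative entropy from the conditionally independent law with the same marginals is $I(A^0;A^1\mid\sigma)$. By data processing, the same event has probability at most $\{I(A^0;A^1\mid\sigma)+\log2\}/(c\,n\log n)$, which tends to zero.

Finally, a closed walk of length $2k\le g$ in $G''$ traces a tree. There are at most $(4\Delta)^k$ such walks from each node, so $\operatorname{tr}N^k\le n\{4(1+2\eta)\}^k$. Hence
$$\operatorname{rank}F\le n\{4(1+2\eta)/(2+\xi)^2\}^{\lfloor g/2\rfloor}.$$
The ratio in braces is less than one, which proves (i).

### A.3 Decomposition of the relevant rows

Put $Y=PZ$. We separate the exceptional nodes by a smooth cutoff, as in the IMS localization formula. Let $E_1$ consist of $E_0$ and the endpoints of the deleted specified edges. By Section A.2, $|E_1|\le2e^{-\sqrt d}n$. Let $r=\lceil1/\eta\rceil$, and let $U$ be the set of nodes within distance $r$ of $E_1$ in $G''$. Then $|U|\le e^{-d^{1/3}}n$. Define
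$$\chi_i=\sin\omega_i,\qquad\chi_i'=\cos\omega_i,\qquad\omega_i=\frac\pi2\min\{\operatorname{dist}(i,E_1)/r,1\}.$$

By (F3) and the max-flow min-cut theorem, the specified edges within $U$ admit weights $o_{ij}\ge0$ with $o_{ij}+o_{ji}=1$ and $\sum_jo_{ij}\le1+\eta$. The matrix $(o_{ij}Y_{ij})$ has row sums at most $(1+\eta)/\sqrt d$ and column sums at most $\Delta/\sqrt d$. For $(o_{ji}Y_{ij})$ the two bounds are exchanged. The Schur test gives $\|Y_{U\times U}\|\le2+4\eta$.

Let $a=\chi1_{\mathcal C\cap S}$ and $b=\chi1_{\mathcal J}$, with products of vectors taken entrywise. Since $\chi$ vanishes on $E_1$, we have $\chi_iY_{ij}\chi_j=a_iA^1_{ij}b_j/\sqrt d$. On an edge of $G''$, the factor $1-\chi_i\chi_j$ vanishes unless both ends are in $U$, and
$$0\le1-\chi_i\chi_j=\chi_i'\chi_j'+1-\cos(\omega_i-\omega_j)\le\chi_i'\chi_j'+2\eta^2.$$
Define $Y_0$ and $Y_1$ by
$$Y=\frac{\sqrt d}{n}ab^T+Y_1,\qquad Y_1=\frac\kappa n(\sigma a)(\sigma b)^T+Y_0.\tag{A.2}$$
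By (F4) and the last two bounds, for unit vectors $v$ and $u$,
$$|v^TY_0u|\le(2+4\eta)\big(\|\chi v\|\|\chi u\|+\|\chi'v\|\|\chi'u\|+2\eta^2\big)\le2+5\eta.\tag{A.3}$$
The $O(1/n)$ contribution of the zero diagonal has been absorbed here.

The first term of $Y$ in (A.2) has norm $\Lambda\ge\sqrt{\alpha d}/2$, and $\|Y_1\|\le3+|\kappa|$. The singular values of $Y$ therefore satisfy
$$s_1>4+|\kappa|,\qquad s_2\le3+|\kappa|,\qquad s_3\le2+\xi.\tag{A.4}$$

### A.4 A lower bound on the second singular value

We build test vectors from paths. Put $v_0=u_0=\sigma$. For $t\ge1$, define
$$v_t(i)=d^{-t/2}\sum\big(\sigma_{i_t}-\theta\sigma_{i_{t-1}}/\sqrt d\big).$$
The sum is over nonbacktracking paths $i=i_0,\dots,i_t$ in $G^1$ with $i_k\in S$ for every even $k<t$. Define $u_t(i)$ in the same way, with $i_k\in S$ for every odd $k<t$. Each $v_t$ is supported on $S$.

Neighborhood sizes in $G^1$ have bounded moments of all orders. Empirical averages of polynomials in these quantities therefore converge to expectations at the root of the limiting tree. On that tree, $v_t$ and $u_t$ are determined by the first $t$ generations and have mean zero given the first $t-1$. Each of the two sequences is thus centered and orthogonal.

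A step to a constrained position has $\alpha d$ choices on average, and a step to an unconstrained position has $d$. The sum over the last step has variance $\{\alpha+o(1)\}d$. As $d\to\infty$,
$$Ev_t^2\to\alpha^{\lceil t/2\rceil+1},\qquad Eu_t^2\to\alpha^{\lfloor t/2\rfloor+1}.$$
The fourth moments are bounded uniformly in $d$. Indeed, given the first $t-1$ generations, the unnormalized sum has independent centered terms with fourth moments $O(d^2)$, and the number of terms has second moment $O(d^{2t-2})$.

Now multiply $u_t$ by $PA^1/\sqrt d$. For $t\ge1$, the paths that do not immediately return to $i$ give $v_{t+1}(i)$. Those that return give $\{\deg(i)-1\}v_{t-1}(i)/d$ if $t\ge2$, and $y_id^{-1}\sum_{j\sim i}(\sigma_i-\theta\sigma_j/\sqrt d)$ if $t=1$. Hence, up to errors that vanish in $L^2$ as $d\to\infty$,
$$d^{-1/2}PA^1u_0=v_1+\theta v_0,\qquad d^{-1/2}PA^1u_t=v_{t+1}+v_{t-1}\quad(t\ge1).$$

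Put $\tilde u=\sum_{t\le T}\theta^{-t}u_t$ and $\tilde v=\sum_{t\le T}\theta^{-t}v_t$, and recall that $|\theta|>1$. Let $n$, then $d$, then $T$ tend to infinity. In the limit,
$$d^{-1/2}PA^1\tilde u=\frac{1+\lambda}{\theta}\tilde v,\qquad\frac{\|\tilde v\|^2}{\|\tilde u\|^2}=\frac{\lambda+\alpha}{\lambda+1}.$$
Both vectors have coordinate sums $o(n)$. Write $\bar A=P(A^1-d\,11^T/n)/\sqrt d$. By (3.1), we can fix $T$ so that, for all large $d$,
$$|\tilde v^T\bar A\tilde u|\ge(s_*-\xi/2)\|\tilde v\|\|\tilde u\|.\tag{A.5}$$
Both norms are of order $\sqrt n$, uniformly in $d$.

We modify the vectors in three steps.

1. Set them to zero on $E_0$. By (F2), Hölder's inequality and the moment bounds, this changes the bilinear form and the squared norms by at most $d^Ce^{-\sqrt d/4}n$. On the remaining coordinates, $\bar A$ has norm at most $3+|\kappa|$ by (F4).
2. Set $\tilde v$ to zero outside $\mathcal C\setminus U$ and $\tilde u$ to zero outside $\mathcal J\setminus U$. By (A.1) and the fourth moments, each vector changes by $O(\eta^{1/4}\sqrt n)$ in norm. On the new supports, $\bar A=Y_1$ and $a=b=1$.
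3. Project $\tilde v$ orthogonally to $a$ and $\tilde u$ orthogonally to $b$. Their coordinate sums are $O(\eta^{1/4}n)$, so they again change by $O(\eta^{1/4}\sqrt n)$.

The implied constants depend only on $(\alpha,\kappa,T)$. For small $\eta$, (A.5) therefore yields unit vectors $v'\perp a$ and $u'\perp b$ with $|v'^TYu'|\ge2+4\xi$.

Compress $Y$ to the orthonormal pairs $(a/\|a\|,v')$ and $(b/\|b\|,u')$. The resulting $2\times2$ matrix has first entry $\Lambda+O(1)$ and all other entries $O(1)$. Its determinant is at least $(2+4\xi)\Lambda-O(1)$ in absolute value. Consequently
$$s_2\ge2+4\xi-O(1/\Lambda)\ge2+3\xi.$$
Since $PNP=YY^T$, this and (A.4) prove (ii), with $v$ the second left singular vector of $Y$.

### A.5 Proof of (iii)

Let $u$ be the corresponding right singular vector. Both $Yu$ and $Y^Tv$ have bounded norm, so (A.2) shows that $a^Tv/\|a\|$ and $b^Tu/\|b\|$ are $O(1/\Lambda)$. By (A.2) and (A.3),
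$$2+3\xi\le v^TYu\le O(1/\Lambda)+|\kappa|\,n^{-1/2}|v^T(\sigma a)|+2+\xi.$$
On the support of $v$, the vectors $\sigma a$ and $\sigma$ differ only on $U$. Hence $|v^T\sigma|\ge\xi\sqrt n/|\kappa|$ for large $d$.

Next, $v^TNv=s_2^2\ge(2+3\xi)^2$, while $N\preceq(2+2\xi)^2I+4dF$. Thus $\|Fv\|\ge v^TFv\ge\xi/d$. The vector
$$w=(v^T\sigma)Fv=f(N)\psi(PNP)\sigma$$
therefore has norm at least $c_0\sqrt n$, where $c_0=\xi^2/(|\kappa|d)$. Replacing $f$ and $\psi$ by polynomial approximations gives a vector $w'$ with $\|w-w'\|\le c_0\sqrt n/2$. The absolute row sums of $N$ are at most $4d$, so $\|w'\|_\infty\le B_0$ for a constant that does not depend on $n$ or $g$. Then
$$B_0\|w\|_1\ge w^Tw'\ge c_0^2n/2.$$
Since $|v^T\sigma|\le\sqrt n$, part (iii) follows, with $c_1$ independent of $g$ and $\delta$. ∎

## Appendix B. Proof of Lemma 5.2

### B.1 The local limit

Messages and requests are randomized functions of bounded neighborhoods in the specified graph with its half-edges. This marked graph thus converges locally in probability to the corresponding marked tree.

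A half-edge that sends $a$ requests $b$ with probability $\nu_0(b)\{1+K(a,b)/\sqrt d\}$, conditionally on all messages and port counts. By (4.3), the number of half-edges with this mark is
$$n(1-\alpha)^2d\,\nu_0(a)\nu_0(b)\{1+K(a,b)/\sqrt d\}+o(n).$$
The leading term is symmetric in $a$ and $b$, so only $o(n)$ half-edges are discarded. When a bounded neighborhood is explored, the partner of each half-edge is asymptotically uniform among those with the reversed mark. The exploration closes a cycle with probability $o(1)$, and explorations from two random roots are asymptotically independent. This gives local convergence in probability to a tree.

The two sides of a background edge are independent given its state, by the pairing rule. For a specified edge, the two sides of the specified tree are independent given the endpoint labels. Each of the two messages is a function of its sender's side, and all other marks on one side depend on the opposite side only through the incoming message. The two sides are therefore again independent given the state. Every step commutes with negation, which proves (i).

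Every node has a Poisson number of further ports with mean $d$. By (4.3) and the request probability above, the probability of a state does not depend on that number, given the endpoint labels. This proves (ii).

### B.2 The limit of the transition matrix

Let $q_D(m\mid\sigma,z)$ be the probability of producing the message $m$ from the vector $z$ in (4.2), and let $q$ be the same kernel without correction. All limits below are as $d\to\infty$, uniformly over $|D-d|\le d^{2/3}$.

Given the label $\sigma$ of a node and its number of further ports, the contributions of those ports to (4.2) are independent. By (4.3), they are distributed as if each incoming message $b'$ had law
$$\nu(b')\{1+\kappa\sigma\,\sigma(b')/\sqrt d\}.\tag{B.1}$$
Half-edges contribute zero, consistently with the rule that words have no consecutive zeros. By orthonormality of the $\phi_w$ and the central limit theorem, $z$ converges to a standard normal vector. Inductively in the word length, the correction probabilities tend to zero. Since $\tau>0$, the kernel $q$ has bounded derivatives in $z$, and $q_D\to q$ uniformly together with its first two derivatives.

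Define the following operators on centered functions in $L^2(\nu)$.

- The shift $\ell$ satisfies $\ell\phi_v=\sum_{w:\,w'=v}\sqrt{\pi_{w_0}}\,\phi_w$ and vanishes on the orthogonal complement of the $\phi_w$.
- $\Theta h=\theta\langle\phi_1,h\rangle\phi_1$ and $(Kh)(a)=\sum_b\nu(b)K(a,b)h(b)$.
- $(\Pi h)(a)=1\{\sigma(a)=0\}\{h(a)-\nu_0(h)\}$. This is an orthogonal projection.
- $(\Gamma h)(b)=E\{h(\tilde b)\mid b\}$, where $b$ and $\tilde b$ are conditionally independent draws from $q(\cdot\mid\sigma,z)$ with the same label and the same standard normal $z$.

Modulo constants, every function of the state has a unique representation
$$H(a,b)=h(b)+d^{-1/2}h_2(a,b),\qquad\sum_b\nu(b)h(b)=0,\quad\sum_a\nu(a)h_2(a,b)=0.$$
Put $k(a)=\sum_b\nu(b)h_2(a,b)$. We claim that, in the coordinates $(h,h_2)$, the matrix $\sqrt d\,\mathcal P_D$ converges to a matrix $\mathcal T$. The image $(h^+,h_2^+)$ under $\mathcal T$ depends only on $(h,k)$, and
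$$h^+=(\rho\ell+\Theta)h+\Gamma(Kh+k),\qquad k^+=\rho\ell^T(Kh+k)-(1-\alpha)\rho_L\Pi h.\tag{B.2}$$

To prove the claim, fix the state $(a,b)$ above a node, put $\sigma=\sigma(b)$, and let $(a',b')$ be the state of its first child edge. Let $z^\circ$ be the vector (4.2) computed from the other $D-1$ children. Write $\phi(m)$ for the vector $(\phi_{w'}(m))_w$. Conditioning on $b$ inserts the weight
$$W=q_D\{b\mid\sigma,z^\circ+\phi(b')/\sqrt d\}/\nu(b\mid\sigma).$$
The message $a'$ is drawn from $q_D\{\cdot\mid\sigma,z^\circ+\phi(a)/\sqrt d\}$. If requests were independent, $b'$ would have law (B.1) with the additional weight $1+K(a',b')/\sqrt d$.

Stratification matters only when $a$, $b$ and $b'$ all have label $0$. Before replacement, two distinct requests at a node satisfy
$$E\{h(\text{second})\mid\text{first}=a\}=\nu_0(h)-\frac{M'}{M(M-1)}(\Pi h)(a).$$
Replacement multiplies this correction by $1+O(d^{-1/2})$. The first child is in the background with probability $1-\alpha$. Outside an event of superpolynomially small probability, $M\sim(1-\alpha)d$ and $M'\sim\rho_LM$. Therefore
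$$\sqrt d\,\mathcal P_DH(a,b)=\sqrt d\,E\{Wh(b')\}+E\{WG(a',b')\}-\frac{\rho_L1(\sigma=0)(\Pi h)(a)+o(1)}{\sqrt d}.\tag{B.3}$$
In these expectations $b'$ has law (B.1) and is independent of $(z^\circ,a')$, and
$$G(a',b')=K(a',b')h(b')+\{1+K(a',b')/\sqrt d\}h_2(a',b').$$

The first term of (B.3) does not depend on $a$. Expand $W$ to first order in $\phi(b')/\sqrt d$, and write $W_0=q(b\mid\sigma,z)/\nu(b\mid\sigma)$ for standard normal $z$. We have $\sqrt d\,Eh(b')=(\Theta h)(b)$. Gaussian integration by parts and (4.1) give
$$E\,\partial_wW_0=E(z_wW_0)=\rho\,b_w=\rho\sqrt{\pi_{w_0}}\,\phi_w(b).$$
The first term therefore tends to $(\Theta h+\rho\ell h)(b)$.

In the second term, expand the law of $a'$ to first order in $\phi(a)/\sqrt d$. The term of order zero does not depend on $a$ and tends to $\Gamma(Kh+k)(b)$. The remainder is
$$d^{-1/2}\Big\{\sum_{w:\,w_0=|\sigma|}\phi_{w'}(a)\,E(W_0\,\partial_wJ)+o(1)\Big\},\qquad J(\sigma,z)=\sum_mq(m\mid\sigma,z)(Kh+k)(m),$$
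where $w$ has length at least two. The sum in braces, minus $\rho_L1(\sigma=0)(\Pi h)(a)$, is centered in $a$ and equals $h_2^+(a,b)$.

Averaging over $b$ removes $W_0$. A second integration by parts gives
$$E\{1(|\sigma|=w_0)\,\partial_wJ\}=\rho\sqrt{\pi_{w_0}}\,\langle\phi_w,Kh+k\rangle.$$
This yields the formula for $k^+$ and proves the claim.

### B.3 Choice of the kernel

On the span of the $\phi_w$, consider the quadratic forms
$$Q_\pm(x)=\|x\pm\ell x\|^2+(1-\alpha)\|\Pi x\|^2\pm\theta x_1^2,$$
where $x_w=\langle x,\phi_w\rangle$. Their matrices depend only on $(\alpha,\theta,R)$. We show that, for large $R$,
$$Q_+(x^+)+Q_-(x^-)>0\quad\text{whenever }\Pi x^+=\Pi x^-\text{ and }(x^+,x^-)\ne0.\tag{B.4}$$

Write $x^\pm=u\pm v$, so that $v_w=0$ when $w_0=0$. Half of the sum in (B.4) equals
$$u_1^2+v_1^2+2\theta u_1v_1+\sum_{w\ne1}\Big\{(u_w+\sqrt{\pi_{w_0}}\,v_{w'})^2+(v_w+\sqrt{\pi_{w_0}}\,u_{w'})^2\Big\}+(1-\alpha)\sum_{w_0=0}u_w^2.$$
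The words form a tree in which $w'$ is the parent of $w$. We minimize from the leaves toward the root.

Consider a word with $r$ levels below it and values $(u,v)$. Let the minimum of the terms belonging to its descendants be $a_ru^2+b_rv^2$ if it starts with $1$. If it starts with $0$, include its own term $(1-\alpha)u^2$ and write the minimum as $c_ru^2$. Then $a_0=b_0=0$ and $c_0=1-\alpha$. The identity $\min_x\{(x+t)^2+ax^2\}=t^2a/(1+a)$ gives
$$a_{r+1}=c_{r+1}=1-\alpha+\frac{\alpha b_r}{1+b_r},\qquad b_{r+1}=\frac{\alpha a_r}{1+a_r}+\frac{(1-\alpha)c_r}{1+c_r}.$$
These sequences are nondecreasing and bounded by one. Their limits satisfy
$$c=a,\qquad b=\frac a{1+a},\qquad2a^2-(1-\alpha)a-(1-\alpha)=0.$$
It follows that
$$(1+a)(1+b)=1+2a=\frac{3-\alpha+\sqrt{(1-\alpha)(9-\alpha)}}2=\lambda_*(\alpha).$$

The form left at the root is $(1+a_{R-1})u_1^2+(1+b_{R-1})v_1^2+2\theta u_1v_1$. Since $\theta^2<\lambda_*(\alpha)$, it is positive definite for large $R$. If $u_1=v_1=0$, the remaining sum of squares vanishes only at zero, by induction on word length. This proves (B.4).

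By (B.4), both forms are positive definite on the words that start with $1$. Their Schur complements $\Sigma_+$ and $\Sigma_-$ on the words that start with $0$ satisfy $\Sigma_++\Sigma_-\succ0$. Choose
$$K=(\Sigma_--\Sigma_+)/2.$$
Then $Q_++K$ and $Q_--K$ both have Schur complement $(\Sigma_++\Sigma_-)/2$, so both are positive definite.

### B.4 Contraction

First evaluate (B.2) at $\tau=0$, where $\Gamma=I$ and $\rho=\rho_L$. Put
$$T_1=\rho(\ell+\ell^T)+\Theta+K,\qquad T_2=\rho^2\ell^T\ell+(1-\alpha)\rho\,\Pi.$$
The operator $\ell^T\ell$ is diagonal in the $\phi_w$. Its entries are at most $1$ when $w_0=1$ and at most $\alpha$ when $w_0=0$. Since $\rho<1$, we have $0\preceq T_2\prec I$.

As $L\to\infty$, the restrictions of $I\pm T_1+T_2$ to the span of the $\phi_w$ converge to $Q_\pm\pm K$. This span is invariant under $T_1$ and $T_2$, and $T_1$ vanishes on its orthogonal complement. We can therefore fix $L$ so that
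$$I\pm T_1+T_2\succ0.\tag{B.5}$$
These operators are analogues of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014).

Let $\mu\ne0$ be an eigenvalue of (B.2), with complex eigenvector $(h,k)$. The first equation gives $Kh+k=(\mu-\rho\ell-\Theta)h$, so $h\ne0$. Substituting in the second and using $\ell^T\Theta=0$, we obtain
$$(\mu^2I-\mu T_1+T_2)h=0.$$
Taking the inner product with $h$ gives $\mu^2-t_1\mu+t_2=0$ for real numbers $t_1,t_2$. They satisfy $0\le t_2<1$ and, by (B.5), $|t_1|<1+t_2$. Both roots of such a quadratic lie in the open unit disk.

With $L$ fixed, $\Gamma\to I$ and $\rho\to\rho_L$ as $\tau\to0$. Hence (B.2) has spectral radius less than one for some $\tau>0$. The matrix $\mathcal T$ factors through $(h,k)$, so it has the same nonzero eigenvalues. Choose a norm on the coordinates $(h,h_2)$ with $\|\mathcal T\|<1$.

For $|D-d|\le d^{2/3}$ we have $D\|\mathcal P_D\|^2=\|\mathcal T\|^2+o(1)$. For every other $D$, stochasticity gives $\|\mathcal P_D\|=O(\sqrt d)$, and the Poisson tail makes the contribution to the expectation $o(1)$. This proves (iii). ∎

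## Appendix C. Proof of Theorem 5.1

### C.1 Part (a)

Condition on $(\sigma,A)$ satisfying Lemma 5.1. We choose the constants in the following order.

1. Take $\gamma$ to be a small absolute multiple of $c_1^2$.
2. Take $\tilde\psi$ within $\gamma$ of $\psi$, and put $\Psi=\tilde\psi(PNP)=E\hat\Psi$. There is $B\ge1$ that bounds the absolute row sums of $\hat\Psi$, and also the total absolute change in its entries when one $\hat y_i$ changes.
3. Take $\tilde f$ within $\gamma/B$ of $f$, and let $B'\ge1$ bound the absolute row sums of $\tilde F$.
4. Take $\delta$ small, and then $g$ large.

Because $G''$ has degree at most $\Delta$, the constants $B$ and $B'$ do not depend on $n$, $\delta$ or $g$.

The set $F[-1,1]^n$ lies in a ball of radius $\sqrt n$ in a space of dimension at most $\delta n$. It has a $(\gamma\sqrt n/B)$-net of at most $(3B/\gamma)^{\delta n}$ points $Fz^{(j)}$, with $z^{(j)}\in[-1,1]^n$. Every $\tilde Fz$ with $z\in[-1,1]^n$ is then within $3\gamma\sqrt n/B$ of some $\tilde Fz^{(j)}$.

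For fixed vectors $w,w'$ with entries bounded by $B'$, the bounded differences inequality gives
$$\operatorname{pr}\{|w^T(\hat\Psi-\Psi)w'|>\gamma n\}\le2\exp\{-2\gamma^2n/(B^2B'^4)\}.$$
For small $\delta$, we can take a union bound over all $w,w'$ among $\sigma$ and the $\tilde Fz^{(j)}$. We also have $\|\hat\Psi-\Psi\|\le2B$ and $\|\Psi-vv^T\|\le\gamma$. Hence, with probability tending to one, for all $z,z'\in[-1,1]^n$,
$$z^T\tilde F\hat\Psi\tilde Fz'=(v^TFz)(v^TFz')+O(\gamma n),\tag{C.1}$$
$$\sigma^T\hat\Psi\tilde Fz=(v^T\sigma)(v^TFz)+O(\gamma n),\tag{C.2}$$
with absolute implied constants.

By Lemma 5.1(iii), the maximum of (C.1) over sign vectors is at least $\{c_1^2-O(\gamma)\}n$. Since $|v^TFz'|\le\sqrt n$, the vector $z$ found by Algorithm 2 satisfies $|v^TFz|\ge c_2c_1^2\sqrt n$ for an absolute $c_2>0$. These conclusions hold for every smaller $\gamma$, so we may take $\gamma$ in the first step to be a small absolute multiple of $c_1^3$. Then (C.2) shows that $\hat\sigma=\hat\Psi\tilde Fz/(BB')$ has overlap at least
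$$c=c_2c_1^3/(2BB').$$
All steps take polynomial time. We may assume $c_1,c_2\le1$.

For the local version, put $w=\hat\Psi e/\varepsilon$. Its conditional mean is $\Psi\sigma$. Its coordinates are bounded and depend on neighborhoods of bounded size, so its covariance matrix has norm at most a constant $B_\varepsilon$ that does not depend on $\delta$ or $g$.

Take $\tilde f_\varepsilon$ within $\sqrt\delta$ of $f$. The squared Frobenius norm of $\tilde f_\varepsilon(N)$ is at most $4\delta n$, so
$$E\|\tilde f_\varepsilon(N)(w-\Psi\sigma)\|^2\le4B_\varepsilon\delta n.$$
This squared norm is within $o(n)$ of its mean, by bounded differences. For $\delta$ small enough in terms of $\varepsilon$,
$$\|\tilde f_\varepsilon(N)w-(v^T\sigma)Fv\|=O(\gamma\sqrt n).$$
The vector $z$ in (3.2) thus satisfies
$$(v^T\sigma)(v^TFz)\ge|v^T\sigma|\,\|Fv\|_1-O(\gamma n)\ge\{c_1^2-O(\gamma)\}n.$$
By (C.2), the overlap is again at least $c$.

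Algorithm 1 makes at most $2/\eta^2$ rounds of removals, each described by an integer threshold between $0$ and $2d$. Once these thresholds are given, the whole computation is a local rule. The procedure is therefore a local estimator.

### C.2 Part (b)

Use the background of Lemma 5.2. Given $\sigma$, the graph $A^0$ depends on $A^1$ only through the numbers of half-edges of each mark at each node. These are $O(n)$ nonnegative integers with bounded means, so their entropy is $O(n)$. Hence $I(A^0;A^1\mid\sigma)=O(n)$.

We adapt the discrepancy argument of Janson and Mossel (2004) to dependent siblings and observations at every node. Constants may now depend on $d$, but never on the radius. It suffices to treat small $\varepsilon$, since $O_n\le1$.

Let $\mu_s^t$ be the density of the observations in the first $t$ generations below an edge of state $s$. The observations are the numbers of children, the covariates and the initial labels, with children listed in random order. Nothing is observed when $t=0$. For a signed measure $c$ on states with total mass zero, let $|c|$ be the norm dual to that of Lemma 5.2. Define
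$$\Phi_t=\max_r\sup_{|c|\le1}\int\frac{\big(\sum_sc_s\mu_s^t\big)^2}{\mu_r^t}.$$
Define $\Phi_t^-$ in the same way with $c$ restricted to be odd, meaning that $c_{\bar s}=-c_s$. Both quantities vanish at $t=0$.

Let $o_s$ be the density of $(x_i,e_i)$ for the label of the lower node in state $s$. Let $\pi_D(\mathbf s\mid s)$ be the exchangeable law of the states $\mathbf s=(s_1,\dots,s_D)$ of its child edges. By Lemma 5.2, $D$ has the same law for every $s$. Given $D$, the density $\mu_s^{t+1}$ is
$$\sum_{\mathbf s}\pi_D(\mathbf s\mid s)\;o_s\otimes\mu_{s_1}^t\otimes\cdots\otimes\mu_{s_D}^t.$$
By convexity of $x\mapsto1/x$, it suffices to bound the integral in $\Phi_{t+1}$ with the denominator replaced by an arbitrary product $o_r\otimes\mu_{r_1}^t\otimes\cdots\otimes\mu_{r_D}^t$, and then to average over $D$.

Put $f_0(s)=o_s/o_r-1$ and $f_k(s)=\mu_s^t/\mu_{r_k}^t-1$. Under the product law, these variables are centered and are independent for distinct $k$. The terms indexed by distinct subsets of $\{0,\dots,D\}$ are therefore orthogonal, and the integral equals
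$$\sum_{V\subset\{0,\dots,D\}}\Big\|\sum_{s_0,\mathbf s}c_{s_0}\pi_D(\mathbf s\mid s_0)\prod_{k\in V}f_k(s_k)\Big\|_2^2.\tag{C.3}$$

For small $\delta_0$, we have $\|f_0(s)\|_2^2\le C(\delta_0^2+\varepsilon^2)$. Also $\|f_k(s)\|_2^2\le C\Phi_t$ for $k\ge1$. Let $x_t=C(\Phi_t+\delta_0^2+\varepsilon^2)$ bound both quantities. For $|c|\le1$, the terms of (C.3) are bounded as follows.

- The empty set contributes zero.
- The set $\{0\}$ contributes at most $C(\delta_0^2+\varepsilon^2)$.
- Each other singleton contributes at most $\Phi_t|c\mathcal P_D|^2\le\Phi_t\|\mathcal P_D\|^2$.
- A set of size $j\ge2$ contributes at most $Cx_t^j$, by the triangle inequality and independence.

Put $\varrho=E(D\|\mathcal P_D\|^2)<1$. The Poisson law has all exponential moments, so, as long as $x_t\le1$,
$$\Phi_{t+1}\le\varrho\,\Phi_t+C(\delta_0^2+\varepsilon^2)+Cx_t^2.$$
For small $\delta_0$ and $\varepsilon$, induction gives $x_t\le C(\delta_0^2+\varepsilon^2)$ for all $t$.

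Now let $c$ be odd. Then $c\mathcal P_D$ is odd. By symmetry, each product in (C.3) can be replaced by
$$\frac12\Big\{\prod_{k\in V}f_k(s_k)-\prod_{k\in V}f_k(\bar s_k)\Big\}.$$
The covariates have the same law in the two communities, so $\|f_0(s)-f_0(\bar s)\|_2^2\le C\varepsilon^2$. For $k\ge1$ the corresponding bound is $C\Phi_t^-$. By telescoping the difference of products, a set of size $j$ contributes at most $Cj^2(\Phi_t^-+\varepsilon^2)x_t^{j-1}$. Treating the singletons as before, we obtain
$$\Phi_{t+1}^-\le\varrho\,\Phi_t^-+C\varepsilon^2+Cx_t(\Phi_t^-+\varepsilon^2).$$
For small $\delta_0$ and $\varepsilon$, the total coefficient of $\Phi_t^-$ is at most $(1+\varrho)/2$. Hence $\Phi_t^-\le C\varepsilon^2$ for all $t$.

Let $\mu_+$ and $\mu_-$ be the densities of the observations to any fixed depth, given that the root has label $1$ or $-1$. The two laws of the child states are negations of each other. The same telescoping bound, applied to all nonempty $V$, gives
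$$\Big(\int|\mu_+-\mu_-|\Big)^2\le\int\frac{(\mu_+-\mu_-)^2}{\mu_+}\le C\varepsilon^2.$$

For any local rule, local convergence and the conditional independence of the marks $(x_i,e_i)$ show that $n^{-1}\sum_i\sigma_i\hat\sigma_i$ converges in probability to
$$\frac\alpha2\int\hat\sigma\,(\mu_+-\mu_-).$$
This is at most $C\varepsilon$ in absolute value. A union bound over the finite list of rules, with $C$ enlarged, completes the proof. ∎
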